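# Strong convergence without viscosity terms for box-constrained deblurring along one direction with a monotone transfer function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Viscosity terms are added to projection algorithms because the plain algorithms may converge only weakly. We prove that they are unnecessary for a large class of restoration problems. Suppose that an injective blur acts along one direction, that the modulus of its transfer function is nonincreasing up to a bounded factor, and that the data are exact. Under box constraints on a bounded domain, every method satisfying a Fejér-type inequality then converges in norm, for every true image. This includes the projected Landweber method, FISTA, the proximal point method and an inertial subgradient-extragradient method. Gaussian deconvolution, band-limited extrapolation and Laplace inversion in one variable are covered. Under nonnegativity alone, we obtain local $L^q$ convergence, $q<2$, for bounded images of bounded support. Both conclusions can fail if monotonicity is violated by a factor $|\xi|^{o(1)}$.

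*2020 Mathematics Subject Classification.* 47J25, 65J20, 65K15, 30H10.

*Key words and phrases.* Strong convergence, projected Landweber method, subgradient-extragradient algorithms, Hardy spaces, image restoration problems.

## 1. INTRODUCTION

Signal and image restoration is a standard application of variational inequality problems (VIPs). Given a blur $A$, data $y$ and a closed convex set $K$ of admissible intensities, one solves
$$\min_{x\in K}\ \tfrac12\|Ax-y\|^2, \tag{1.1}$$
which is the VIP for $Tx=A^*(Ax-y)$.

Projection methods, such as the projected Landweber method [8, 15], FISTA [4] and the subgradient-extragradient method [6], converge weakly on this problem. Weak convergence allows an error of fixed size to persist at ever finer scales. A common remedy is the viscosity technique [14]. Kitkuan, Padcharoen and Thianwan [12] combine it with two inertial terms and apply the resulting algorithm to motion blur. This raises the question whether the restoration problem needs the remedy at all.

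For general convex sets it does. Hundal [11] constructed alternating projections that do not converge in norm, and Bauschke and Tung [3] recently did the same for FISTA. Their cones are built for the purpose and are not intensity bounds. On the positive side, FISTA converges strongly under affine constraints [1], and alternating projections converge strongly for the nonnegative cone and a hyperplane [2, 5]. For ill-posed problems, Youla and Webb [17] and Eicke [8] proved weak convergence. The survey [7, Section 4.1] records strong convergence of the projected Landweber method only after modification or under restrictive assumptions. One such assumption is compactness of $I-\tau A^*A$, which no compact blur satisfies. To our knowledge, the question has remained open even for one-dimensional Gaussian deconvolution with $0\le x\le1$.

In this paper we answer it for blurs that act along one direction and have a monotone transfer function. First, for exact data and box constraints on a bounded domain, we prove norm convergence of every method that satisfies a Fejér-type inequality. The transfer function may decay arbitrarily fast, and the true image needs no continuity or source condition. Second, under nonnegativity alone, we prove local $L^q$ convergence for $q<2$ when the true image is bounded and has bounded support. Third, we show that monotonicity matters: convergence can fail for kernels arbitrarily close to a Gaussian, and for transfer functions of size $|\xi|^{-s-o(1)}$. Isotropic blur in two or more variables is not covered.

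The proof uses a classical fact: multiplication by a bounded analytic function cannot move energy toward low frequencies (Robinson [16], Korenblum [13], Havin [10]). We construct a multiplier that also respects the constraints and turns a persistent error into one negatively correlated with it. No Fejér-type method can tolerate this. The counterexample adapts Hundal's slow rotation through infinitely many planes [11] to convolution operators.

Section 2 collects the tools, and Section 3 proves the convergence theorem. Section 4 contains examples and the counterexample. Section 5 treats motion blur and noisy data, and Section 6 lists what remains open.

## 2. PRELIMINARIES

Let $\mathbb G=\mathbb G_1\times\mathbb R^{d-1}$, where $d\ge1$ and $\mathbb G_1$ is $\mathbb R$ or the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ with normalized measure. A *line* is a set $\mathbb G_1\times\{\omega'\}$. We write $\hat z$ for the unitary Fourier transform in the first variable, $\xi$ for its frequency, and $\rightharpoonup$ for weak convergence.

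For $p\in\{2,\infty\}$, let $\mathcal H^p$ consist of the functions in $L^p(\mathbb G)$ whose restrictions to almost all lines belong to the Hardy space of the upper half-plane or the disc [9]. For real $z\in L^2(\mathbb G)$, put $z^\natural=z+iHz\in\mathcal H^2$, where $H$ is the Hilbert transform along lines. Then $|\widehat{z^\natural}|\le2|\hat z|$. On each line, the real part of the holomorphic extension of $z^\natural$ is the Poisson integral of $z$.

**Lemma 2.1.** [10, 13, 16] *Let $\sigma\ge0$ be bounded, even and nonincreasing in $|\xi|$. For $\Phi\in\mathcal H^\infty$ and $f\in\mathcal H^2$,*
$$\|\sigma\,\widehat{\Phi f}\|\le\|\Phi\|_\infty\|\sigma\hat f\|.$$

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathcal H^2$ onto an initial interval of frequencies. Since $\Phi$ has no negative frequencies, $\Pi(\Phi f)=\Pi(\Phi\,\Pi f)$. Hence $\|\Pi(\Phi f)\|^2\le\|\Phi\|_\infty^2\|\Pi f\|^2$. Apply this to $\{\xi\ge0:\sigma(\xi)^2>t\}$ and integrate over $t>0$. □

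**Lemma 2.2.** (Zygmund; see [9]) *Let $I\subset\mathbb G$ be bounded and measurable. Let $\varphi$ vanish outside $I$ and take values in a real interval of length $\ell$ containing $0$. If $\lambda>0$ and $\lambda\ell<\pi$, then*
$$\int_I|\exp(i\varphi^\natural)|^\lambda\le C(I,\lambda,\ell).$$

*Proof.* On each line, a unimodular multiple $W$ of the holomorphic extension of $\exp(i\lambda\varphi^\natural)$ satisfies $\cos(\lambda\ell/2)|W|\le\operatorname{Re}W$. Let $\nu$ be harmonic measure at a fixed interior point $o$. Fatou's lemma gives $\int\operatorname{Re}W\,d\nu\le|W(o)|\le C$. The density of $\nu$ is bounded below on bounded sets. Now integrate over the lines. □

**Lemma 2.3.** *Consider* (a) *$g(w)=\tan w$ on $|\operatorname{Re}w|\le\frac12$, and* (b) *$g(w)=w/(1+w)$ on $\operatorname{Re}w\ge-\frac12$. In both cases $g(w)/w$ is bounded, and for some $c>0$,*
$$c\min\{1,|w|\}\le|g(w)|\le3,\qquad |g(w)|\,|\operatorname{Re}w|\le3\operatorname{Re}\big(g(w)\bar w\big). \tag{2.1}$$
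*In case* (a), *$\operatorname{Re}g(w)=t\operatorname{Re}w$ with $0\le t\le2$. In case* (b), *$\operatorname{Re}g(w)\ge4\min\{\operatorname{Re}w,0\}$.*

*Proof.* Write $w=u+iv$. We have
$$\tan w=\frac{\sin2u+i\sinh2v}{\cos2u+\cosh2v},\qquad \operatorname{Re}\frac w{1+w}=\frac{u+|w|^2}{|1+w|^2}.$$
Only the second inequality in (2.1) needs comment. In case (a), it follows from $|u\sinh2v|\le v\sinh2v+2u\sin2u$, which is seen by comparing $|u|$ with $|v|$. In case (b), it reduces to $|u|\,|1+w|\le3|w|(1+u)$. This holds because $1+u\ge\max\{\frac12,|u|\}$. □

**Lemma 2.4.** [4, Lemma 2.3] *If $\tau>0$, $\tau\|A\|^2\le1$, $x=P_K(p-\tau Tp)$ and $u\in K$, then*
$$\|x-u\|^2+\tau\|Ax-y\|^2\le\|p-u\|^2+\tau\|Au-y\|^2.$$

## 3. MAIN RESULTS

Let $D\subset\mathbb G$ have positive measure, and let $X$ be the real space $L^2(D)$, with functions extended by zero. Put $r(x)=\|Ax-y\|$. We impose the following conditions on the problem.

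- **(C₁)** $A$ is a bounded injective linear operator from $X$ to a Hilbert space, and $y=Ax^\dagger$ with $x^\dagger\in K$.
- **(C₂)** There are $c_0\ge1$ and a bounded even function $\sigma\ge0$, nonincreasing in $|\xi|$, such that $c_0^{-1}\|\sigma\hat z\|\le\|Az\|\le c_0\|\sigma\hat z\|$ for all $z\in X$.
- **(C₃)** One of the following holds:
  - (a) $D$ is bounded and $K=\{x\in X:a\le x\le b\}$, where $a,b\in L^\infty(D)$.
  - (b) $D=\mathbb G$, $K=\{x\in X:x\ge0\}$, and $x^\dagger$ is bounded and has bounded support. Here we put $a=0$ and $b=+\infty$.

The only condition on the iterates $\{x_n\}$ is a Fejér inequality with respect to points of much smaller residual.

- **(C₄)** There is a bounded sequence $\{w_n\}\subset K$ with $\|x_n-w_n\|\to0$ and $r(w_n)\to0$. Moreover, there are $\zeta_k\in X$, $e_k\ge0$, $\eta_m\to0$, $c_1>0$ and $c_2\ge0$ such that:
  - (i) for every $m$, $\operatorname{dist}(w_n,\operatorname{conv}\{\zeta_m,\dots,\zeta_n\})\to0$ as $n\to\infty$;
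  - (ii) whenever $m\le k\le n$, $0\le s\le c_1$, $u\in K$, $\|u-x^\dagger\|\le1$ and $r(u)\le s\,r(w_n)$,
$$\|\zeta_k-u\|^2+e_k\le\|\zeta_m-u\|^2+e_m+c_2s^2+\eta_m.$$

We verify (C₄) for three algorithms. The first is Algorithm 1 of [12] with the viscosity term removed and the fixed point mapping equal to the identity. The second inertial term of [12] enters only through the viscosity term, so it disappears as well.

**Algorithm 1**

**Initialization:** Take $x_0,x_1\in X$, $\rho\in(0,2)$, $\mu\in(0,1)$ and a nonexpansive mapping $J$.

**Step 1:** Compute $p_n=x_n+\varepsilon_n(Jx_n-Jx_{n-1})$, where $\varepsilon_n\ge0$ and $\sum\varepsilon_n\|x_n-x_{n-1}\|<\infty$.

**Step 2:** Compute $v_n=P_K(p_n-\delta_nTp_n)$. The step sizes lie in a compact subset of $(0,\infty)$ and satisfy $\delta_n\|Tp_n-Tv_n\|\le\mu\|p_n-v_n\|$ for all large $n$.

**Step 3:** Compute $x_{n+1}=P_{M_n}(p_n-\rho\vartheta_nk_n)$, where
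$$k_n=p_n-v_n-\delta_n(Tp_n-Tv_n),\qquad M_n=\{z:\langle p_n-\delta_nTp_n-v_n,z-v_n\rangle\le0\},$$
and $\vartheta_n=\langle p_n-v_n,k_n\rangle/\|k_n\|^2$, with $\vartheta_n=1$ if $k_n=0$.

**Algorithm 2**

Take $x_0=\zeta_0\in K$. For $n\ge1$, compute
$$p_n=x_{n-1}+\frac{\zeta_{n-1}-x_{n-1}}{t_n},\qquad x_n=P_K(p_n-\tau Tp_n),\qquad\zeta_n=x_{n-1}+t_n(x_n-x_{n-1}).$$
The *projected Landweber method* has $t_n\equiv1$ and $0<\tau\|A\|^2<2$. *FISTA* has $t_1=1$, $t_n>0$, $t_n^2-t_n=t_{n-1}^2$ and $0<\tau\|A\|^2\le1$.

**Algorithm 3** (proximal point method)

Take $x_0\in K$ and $\tau_n>0$ with $\sum\tau_n=\infty$. Let $x_n$ minimize $\|x-x_{n-1}\|^2+\tau_nr(x)^2$ over $K$.

**Remark 3.1.** The adaptive rule (3.7) of [12] satisfies Step 2, with any $\mu<1$ larger than the one in that rule, because its steps converge to a positive limit [12, Lemma 3.7].

**Lemma 3.5.** *Under* (C₁), *the sequences generated by Algorithms 1–3 satisfy* (C₄).

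*Proof.* Unless stated otherwise, take $w_n=\zeta_n=x_n$ and $e_k=\eta_m=0$.

*Algorithm 1.* Discard finitely many iterates, so that the inequality in Step 2 always holds. Then $\|k_n-(p_n-v_n)\|\le\mu\|p_n-v_n\|$. Hence $\vartheta_n$ lies in a compact subset of $(0,\infty)$, and $\|k_n\|\ge(1-\mu)\|p_n-v_n\|$. For $u\in K\subset M_n$,
$$\langle k_n,v_n-u\rangle\ge\delta_n\langle Tv_n,v_n-u\rangle\ge\tfrac12\delta_n\big(r(v_n)^2-r(u)^2\big).$$
Expanding $\|p_n-\rho\vartheta_nk_n-u\|^2$ gives
$$\|x_{n+1}-u\|^2\le\|p_n-u\|^2-\rho(2-\rho)\vartheta_n^2\|k_n\|^2+\rho\vartheta_n\delta_n\big(r(u)^2-r(v_n)^2\big).$$
Take $u=x^\dagger$ and use $\sum\|p_n-x_n\|<\infty$. It follows that $\{x_n\}$ is bounded, $\|x_n-v_n\|\to0$ and $\sum r(v_n)^2<\infty$. For $u$ in a fixed bounded subset of $K$, we also obtain
$$\|x_k-u\|^2\le\|x_m-u\|^2+Ck\,r(u)^2+\eta_m,\qquad m\le k, \tag{3.1}$$
where $\eta_m=C\sum_{j\ge m}\|p_j-x_j\|$.

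Let $w_n=v_{j(n)}$, where $j(n)\in[n/2,n]$ minimizes $r(v_j)$. Then $n\,r(w_n)^2\to0$. Taking $u=w_n$, $m=j(n)$ and $k=n$ in (3.1) gives $\|x_n-w_n\|\to0$. This proves (i), and (3.1) proves (ii).

*Projected Landweber method.* The projection inequality gives
$$r(x_{k+1})^2\le r(x_k)^2-(2/\tau-\|A\|^2)\|x_{k+1}-x_k\|^2.$$
With $c_1=1-\tau\|A\|^2/2$, nonexpansiveness of $P_K$ gives, for $u\in K$,
$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-2\tau r(x_k)\big(c_1r(x_k)-r(u)\big).$$
Thus $\{x_n\}$ is bounded, $r(x_n)\downarrow0$, and (ii) holds with $c_2=0$.

*FISTA.* Put $\Theta_n=t_1+\dots+t_n$ and $\mathcal E_n(u)=\|\zeta_n-u\|^2+\tau\Theta_nr(x_n)^2$. Here $\Theta_n=t_n^2$. Apply Lemma 2.4 at $(1-1/t_n)x_{n-1}+u/t_n$, multiply by $t_n^2$, and use convexity of $r^2$. This gives $\mathcal E_n(u)\le\mathcal E_{n-1}(u)+\tau t_nr(u)^2$ for $u\in K$. Consequently,
$$\mathcal E_k(u)\le\mathcal E_m(u)+\tau\Theta_kr(u)^2\quad(m\le k),\qquad\mathcal E_n(x^\dagger)\le\|x_0-x^\dagger\|^2. \tag{3.2}$$
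Hence (ii) holds with $e_k=\tau\Theta_kr(x_k)^2$ and $c_2=\|x_0-x^\dagger\|^2$. Since $\{\zeta_k\}$ is bounded and $x_n=\Theta_n^{-1}\sum_{k=1}^nt_k\zeta_k$, (i) holds too.

For later use, note that (3.2) also holds for $t_n\equiv1$ when $\tau\|A\|^2\le1$, by Lemma 2.4 and monotonicity of the residuals.

*Algorithm 3.* For $u\in K$ we have $\|x_n-u\|^2+\tau_nr(x_n)^2\le\|x_{n-1}-u\|^2+\tau_nr(u)^2$. Thus $\{x_n\}$ is bounded, $r(x_n)\downarrow0$, and (ii) holds with $c_1=1$ and $c_2=0$. □

The next lemma supplies the multiplier.

**Lemma 3.6.** *Let $E_j\uparrow I$ be measurable sets, with $I$ bounded. Let $\kappa\in L^\infty(\mathbb G;\mathbb C)$ be nonzero, vanish outside $I$, and satisfy $|\kappa|\le6\operatorname{Re}\kappa$. Then there are $j$ and $\Phi\in\mathcal H^\infty\cap L^2$ such that $\Phi$ is real and nonnegative almost everywhere outside $E_j$, and*
$$\operatorname{Re}\int\kappa\Phi<0.$$

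*Proof.* Write $\kappa=|\kappa|e^{i\alpha}$ with $|\alpha|\le\alpha_0:=\arccos\frac16$, and put $\beta=\frac\pi4+\frac{\alpha_0}2<\frac\pi2$. For $E=E_j$, define
$$\varphi_\pm=\Big(\pm\frac\pi4-\frac\alpha2\Big)1_E,\qquad U=\exp(i\varphi_+^\natural),\qquad V=\exp(i\varphi_-^\natural).$$
We have $0\le\varphi_+\le\beta$ and $-\beta\le\varphi_-\le0$. So the holomorphic extensions of $U$ and $V$ have positive real parts, and $U,V$ are positive outside $E$.

Fix $\lambda\in(2,\pi/\beta)$. Since $|\varphi_++\varphi_-|\le\alpha_0<\pi/2$, Lemma 2.2 gives
$$\int_I\big(|U|^\lambda+|V|^\lambda+|UV|^{-1}\big)\le C, \tag{3.3}$$
with $C$ independent of $j$.

On $E$, the functions $\kappa U^2$ and $\kappa V^2$ are purely imaginary, while $\kappa UV\ge0$. Therefore
$$\operatorname{Re}\int\kappa(U-V)^2\le-2\int_E|\kappa|\,|UV|+\int_{I\setminus E}|\kappa|\,|U-V|^2.$$
By the Cauchy–Schwarz inequality and (3.3), $\big(\int_E|\kappa|\big)^2\le C\int_E|\kappa||UV|$. By Hölder's inequality and (3.3), the integral over $I\setminus E$ is at most $C|I\setminus E|^{1-2/\lambda}$. Hence $\operatorname{Re}\int\kappa(U-V)^2<0$ for large $j$.

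Fix such a $j$. For $\epsilon>0$, put
$$\Phi_\epsilon=\Big(\frac U{1+\epsilon U}-\frac V{1+\epsilon V}\Big)^2=\frac{(U-V)^2}{(1+\epsilon U)^2(1+\epsilon V)^2}.$$
Then $\Phi_\epsilon\in\mathcal H^\infty$, $\Phi_\epsilon\ge0$ outside $E$, and $|\Phi_\epsilon|\le|U-V|^2$. On lines missing $I$ we have $U=V=1$. If $\mathbb G_1=\mathbb R$, then $U-V=O(1/|\omega_1|)$ at infinity, uniformly over lines. Hence $\Phi_\epsilon\in L^2$. By dominated convergence, $\Phi=\Phi_\epsilon$ works for small $\epsilon$. □

**Theorem 3.1.** *Assume* (C₁)–(C₄).

- *In case* (a), $\|x_n-x^\dagger\|\to0$.
- *In case* (b), *$x_n\to x^\dagger$ in $L^q(D')$ for every $1\le q<2$ and every set $D'$ of finite measure.*

*Proof.* It suffices to prove that $w_n\to x^\dagger$ in measure on every set of finite measure. Indeed, $\{w_n\}$ is bounded in $L^\infty$ in case (a) and in $L^2$ in case (b).

Suppose that this fails. From now on, $n$ runs through a subsequence of which no further subsequence converges to $x^\dagger$ in this sense. We will use the following consequence of injectivity:
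$$\{h_n\}\subset X\text{ bounded and }Ah_n\to0\quad\Longrightarrow\quad h_n\rightharpoonup0. \tag{3.4}$$

Choose $B\ge1$ with $b-a\le B/2$ in case (a), and with $x^\dagger\le B/2$ in case (b). With the corresponding function $g$ of Lemma 2.3, put
$$z_n=(w_n-x^\dagger)/B,\qquad f_n=z_n^\natural,\qquad F_n=g(f_n).$$
By (3.4), $z_n\rightharpoonup0$. The holomorphic extensions of $f_n$ take values in the domain of $g$. Hence $F_n\in\mathcal H^\infty$, $|F_n|\le3$, and $F_n=R_nf_n$ with $\{R_n\}$ bounded in $\mathcal H^\infty$. Also, $\operatorname{Re}F_n$ vanishes outside $D$.

The rest of the proof consists of four claims.

**Claim 1.** $F_nf_n\rightharpoonup0$ in $L^2$.

The sequence is bounded in $\mathcal H^2$. By Lemma 2.1 and (C₂),
$$\|\sigma\widehat{F_nf_n}\|\le6\|\sigma\hat z_n\|\to0. \tag{3.5}$$
The function $\operatorname{Im}(F_nf_n)=z_n\operatorname{Im}F_n+Hz_n\operatorname{Re}F_n$ belongs to $X$. Since $\sigma$ is even, (3.5), (C₂) and (3.4) show that it tends weakly to zero.

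Every weak cluster point of $\{F_nf_n\}$ is therefore a real element of $\mathcal H^2$, and so is constant on lines. If $\mathbb G_1=\mathbb R$, it is zero. If $\mathbb G_1=\mathbb T$, it is zero by (3.5), because $\sigma(0)>0$.

**Claim 2.** Put $\Delta=\min\{x^\dagger-a,b-x^\dagger\}$ on $D$, and $\Delta=0$ elsewhere. Along a further subsequence, $F_nz_n\rightharpoonup\kappa$ in $L^2$, where $\kappa$ satisfies the assumptions of Lemma 3.6 with $I=\{\Delta>0\}$.

The set $I$ is bounded by (C₃). Pass to a subsequence with $F_nz_n\rightharpoonup\kappa$ and $|F_nz_n|\rightharpoonup\kappa_0$. Since $F_n\bar f_n=2F_nz_n-F_nf_n$, Claim 1 gives $F_n\bar f_n\rightharpoonup2\kappa$. Weak limits preserve pointwise inequalities, so (2.1) yields
$$|\kappa|\le\kappa_0\le6\operatorname{Re}\kappa.$$
Next, $|z_n|\le z_n+2(x^\dagger-a)$ on $D$. In case (a), also $|z_n|\le-z_n+2(b-x^\dagger)$. Since $|F_n|\le3$ and $z_n\rightharpoonup0$, we get $\kappa_0\le6\Delta$. Thus $\kappa$ is bounded and vanishes outside $I$.

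If $\kappa=0$, then $\kappa_0=0$. By (2.1), this would give $\int_{D'}|z_n|\min\{1,|z_n|\}\to0$ whenever $|D'|<\infty$, contrary to the choice of the subsequence. Hence $\kappa\ne0$.

**Claim 3.** There are $d_n\in X$ such that
$$x^\dagger+d_n\in K,\qquad\|d_n\|\le1,\qquad\|Ad_n\|\le r(w_n),\qquad\lim_n\langle d_n,w_n-x^\dagger\rangle<0.$$

Apply Lemma 3.6 with $E_j=\{\Delta\ge1/j\}$, and put $d_n=\operatorname{Re}(\Phi F_n)$. We may multiply $\Phi$ by any small positive constant independent of $n$. Feasibility is then checked pointwise.

- On $E_j$, we have $|d_n|\le3\|\Phi\|_\infty\le1/j\le\Delta$.
- Outside $E_j$ in case (a), $d_n=\Phi\operatorname{Re}F_n$ with $\Phi\ge0$. By Lemma 2.3, $d_n$ is $w_n-x^\dagger$ times a factor in $[0,1]$.
- Outside $E_j$ in case (b), Lemma 2.3 gives $d_n\ge-4\|\Phi\|_\infty x^\dagger\ge-x^\dagger$.

So $d_n\in X$ and $x^\dagger+d_n\in K$. Moreover, $\|d_n\|\le3\|\Phi\|_{L^2}\le1$. Lemma 2.1 and (C₂) give
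$$\|Ad_n\|\le c_0\|\Phi R_n\|_\infty\|\sigma\hat f_n\|\le2c_0^2\|\Phi R_n\|_\infty\|Az_n\|\le r(w_n).$$
Finally, since $\Phi\in L^2$,
$$\langle d_n,w_n-x^\dagger\rangle=B\operatorname{Re}\int\Phi F_nz_n\longrightarrow B\operatorname{Re}\int\Phi\kappa<0.$$

**Claim 4.** Condition (C₄) forces $\lim_n\langle d_n,w_n-x^\dagger\rangle\ge0$.

For every index $k$, put $\Gamma_k=\|\zeta_k-x^\dagger\|^2+e_k$. Taking $u=x^\dagger$ and $s=0$ in (ii) gives $\Gamma_k\le\Gamma_m+\eta_m$ for $k\ge m$. Hence $\{\Gamma_k\}$ converges, and
$$\eta_m':=\eta_m+\sup_{k\ge m}(\Gamma_m-\Gamma_k)\to0.$$
Now take $u=x^\dagger+sd_n$ in (ii), with $0<s\le\min\{c_1,1\}$. Expanding the squares gives
$$\langle d_n,\zeta_k-x^\dagger\rangle\ge\langle d_n,\zeta_m-x^\dagger\rangle-\frac{\eta_m'}{2s}-\frac{c_2s}2,\qquad m\le k\le n.$$
The same bound holds for convex combinations of these $\zeta_k$. By (3.4), $d_n\rightharpoonup0$. Thus (i) yields
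$$\lim_n\langle d_n,w_n-x^\dagger\rangle\ge-\frac{\eta_m'}{2s}-\frac{c_2s}2.$$
Letting $m\to\infty$ and then $s\to0$ proves the claim.

Claims 3 and 4 contradict each other, and the theorem follows. □

**Corollary 3.1.** *Under* (C₁)–(C₃), *the conclusions of Theorem 3.1 hold for Algorithms 1–3.*

*Proof.* Combine Lemma 3.5 and Theorem 3.1. □

## 4. EXAMPLES AND A COUNTEREXAMPLE

In this section $d=1$.

**Example 4.1** (Gaussian and related kernels). Convolution from $L^2(D)$ to $L^2(\mathbb G_1)$ with transfer function $e^{-t|\xi|^\gamma}$, where $t,\gamma>0$, is injective and satisfies (C₂). The case $\gamma=2$ is Gaussian deblurring, or the backward heat equation.

**Example 4.2** (Band-limited extrapolation). Let $D\subset\mathbb R$ be bounded, and let $A$ be the ideal low-pass filter. Then (C₂) holds with $\sigma=1_{[-N,N]}$, and $A$ is injective because $\hat z$ is entire. The projected Landweber method with $\tau=1$ is the Gerchberg–Papoulis iteration with amplitude bounds, an instance of the scheme in [17]. For exact data it converges in norm.

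**Example 4.3** (Laplace inversion). Let $A$ be the Laplace transform on $L^2(0,\infty)$. The unitary substitution $x\mapsto e^{\omega/2}x(e^\omega)$ preserves pointwise order. It turns $A^*A$ into convolution with $1/(2\cosh(\omega/2))$, so (C₂) holds with $\sigma(\xi)^2=\pi/\cosh\pi\xi$. Case (a) therefore applies to box constraints on any compact subinterval of $(0,\infty)$.

We now show that (C₂) cannot be weakened much.

**Theorem 4.2.** *Let $\sigma_0:[0,\infty)\to(0,1]$ be nonincreasing with limit $0$, and let $N_0\in\mathbb N$. There are an even sequence $\sigma$ and a function $x^\dagger:\mathbb T\to[0,1]$ with the following properties.*

1. *$0<\sigma(\xi)\le\sigma_0(|\xi|)$ for $\xi\in\mathbb Z$, with equality for $|\xi|\le N_0$.*
2. *Let $A$ have transfer function $\sigma$, let $y=Ax^\dagger$, and let $K$ be $\{0\le x\le1\}$ or $\{x\ge0\}$. With $\tau=1$ and $x_0\equiv\frac12$, neither the projected Landweber method nor FISTA converges in $L^1(\mathbb T)$.*
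3. *If $\sigma_0(t)=(1+t)^{-s}$ with $s>0$, then $\sigma(\xi)=|\xi|^{-s-o(1)}$.*

If $\sigma_0$ is Gaussian and $N_0$ is large, the resulting kernel is positive, real analytic and uniformly as close to the periodic Gaussian as desired.

*Proof.* Let $L$ be a large integer. Until Claim 4, constants are absolute.

Divide the indices $i=1,2,\dots$ into consecutive blocks, where block $j$ has length $L_j=Lj^2$. Put $N_j=L_j^{13}$. Whenever $i$ is given, $j$ denotes its block. If $i$ has position $k\in\{0,\dots,L_j-1\}$ in that block, put $\epsilon_i=1/L_j$ and $\phi_i=\pi k\epsilon_i/2$.

Choose positive integer frequencies in the order
$$P_1,\ P_2,\ (Q_i)_{i\in\text{block }1},\ P_3,\ (Q_i)_{i\in\text{block }2},\ P_4,\ \dots$$
Assign level $j$ to $P_j$ and to the $Q_i$ of block $j$. Take each frequency as small as possible subject to three requirements:

- $P_1>2N_0$;
- the successor of a frequency of level $j$ is at least $10N_j$ times that frequency;
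- $\sigma_0(Q_{i+1}/2)\le\epsilon_i\beta_i$, where $\beta_i=\epsilon_iN_j^{-3}\sigma_0(2N_jQ_i)$.

In particular, $\beta_{i+1}\le\epsilon_{i+1}\beta_i$.

Consider a nontrivial integer combination of these frequencies whose coefficients at level $j$ have modulus at most $2N_j$. Its modulus is at least half of the largest frequency occurring in it. Hence combinations with coefficients bounded by $N_j$ have unique representations. Also, the mean of a product of trigonometric polynomials in distinct frequencies, of degrees at most $2N_j$, is the product of their means.

Define
$$\psi_i(\omega)=1-\cos^{2L_j^{12}}(Q_i\omega/2),\qquad\Psi_l=\prod_{i\in\text{blocks}\le l}\psi_i,\qquad c_l(\omega)=\cos P_l\omega,$$
with empty products equal to $1$. Then $0\le\psi_i\le1$ and $\int(1-\psi_i)\le L_j^{-6}$. Put
$$u_i=\tfrac18\big(\cos\phi_i\,\Psi_{j-2}c_j+\sin\phi_i\,\Psi_{j-1}c_{j+1}\big)\prod_{i'>i}\psi_{i'},\qquad\nu_i=\Psi_{j-2}\big(-\sin\phi_i\,c_j+\cos\phi_i\,c_{j+1}\big).$$
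The sum of $\int(1-\psi_{i'})$ over blocks $l\ge j-1$ is $O(\epsilon_i^4)$. So in $L^2$,
$$u_i=\tfrac18\Psi_{j-2}(\cos\phi_i\,c_j+\sin\phi_i\,c_{j+1})+O(\epsilon_i^2).$$
It follows, also at the ends of blocks, that
$$u_{i+1}-u_i=\tfrac\pi{16}\epsilon_i\nu_i+O(\epsilon_i^2),\qquad\langle u_i,\nu_i\rangle=O(\epsilon_i^2),\qquad\|u_i\|^2=\tfrac1{128}+O(1/L). \tag{4.1}$$

Define the true image by
$$x^\dagger=\max\Big\{0,\ \sup_i(-u_i),\ \tfrac12\Psi_\infty-u_1\Big\}.$$
Since $|u_i|\le\frac14$ and $|u_1|\le\frac18$, both $x^\dagger$ and all $x^\dagger+u_i$ take values in $[0,1]$. Where $\Psi_\infty\ge\frac34$, we have $x^\dagger+u_1=\frac12\Psi_\infty$. Thus
$$\|x^\dagger+u_1-\tfrac12\|^2\le C/L. \tag{4.2}$$

To define the operator, let $\Lambda_l$ consist of the numbers $\pm P_l+\sum m_iQ_i$, where $i$ runs over blocks $j\le l-2$ and $|m_i|\le L_j^{12}$. These numbers have modulus between $P_l/2$ and $2P_l$. On $\Lambda_l$, put $\sigma(\xi)=\min\{\sigma_0(|\xi|),\epsilon_i\beta_i\}$, where $i$ is the last index of block $l$. Outside $\Lambda=\bigcup\Lambda_l$, put $\sigma(\xi)=\sigma_0(|\xi|)$. This gives assertion 1.

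The spectrum of $u_i$ lies in $\Lambda_j\cup\Lambda_{j+1}\cup\{|\xi|\ge Q_{i+1}/2\}$. Therefore
$$r(x^\dagger+u_i)\le\epsilon_i\beta_i. \tag{4.3}$$

**Claim 1.** For every $i$ we have $x^\dagger\le2h_i$, where
$$h_i=\psi_i+|c_j+\sin\phi_i|+|c_{j+1}-\cos\phi_i|+\Big(1-\prod_{i'\in\text{block }j-1}\psi_{i'}\Big).$$

Since $\Psi_\infty\le\psi_i$, it suffices to show that $-u_{i'}\le h_i$ for all $i'$.

- If $i'<i$, or if $i'$ lies in a block $l\ge j+2$, then $u_{i'}$ contains the factor $\psi_i$.
- If $i'$ lies in block $j+1$, the second term of $u_{i'}$ contains $\psi_i$. For the first term, use $-c_{j+1}\le|c_{j+1}-\cos\phi_i|$.
- If $i'\ge i$ lies in block $j$, then $u_{i'}$ is a factor in $[0,1]$ times a function within $h_i$ of $\sin(\phi_{i'}-\phi_i)\ge0$.

**Claim 2.** If $x\ge0$ and $r(x)\le\beta_i$, then $\langle x-x^\dagger,\nu_i\rangle\ge-C\epsilon_i$.

Let $\mathcal F(t)=\sum_{|k|<N_j}(1-|k|/N_j)e^{\mathrm ikt}$ be the Fejér kernel, and put $\mathcal F^\alpha(t)=\frac12(\mathcal F(t-\alpha)+\mathcal F(t+\alpha))$. The function
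$$\chi_i(\omega)=\mathcal F^{\phi_i+\pi/2}(P_j\omega)\,\mathcal F^{\phi_i}(P_{j+1}\omega)\,\mathcal F(Q_i\omega)$$
has mean $1$ and satisfies $0\le\chi_i\le N_j^3$. We have $\int\mathcal F(t)\sin^2(t/2)=1/(2N_j)$. The product rule for means and the Cauchy–Schwarz inequality therefore give
$$\int\chi_ih_i\le\frac{L_j^{12}}{2N_j}+2\sqrt{2/N_j}+CL_j^{-5}\le C\epsilon_i.$$
By Claim 1 and $x\ge0$, it follows that $\langle x-x^\dagger,\Psi_{j-2}\chi_i\rangle\ge-C\epsilon_i$.

By uniqueness of representations, the part of $\Psi_{j-2}\chi_i$ with frequencies in $\Lambda$ is exactly $2(1-1/N_j)\nu_i$. The remaining part has norm at most $N_j^3$, and on its spectrum $\sigma\ge\sigma_0(2N_jQ_i)$. Its inner product with $x-x^\dagger$ thus has modulus at most $N_j^3r(x)/\sigma_0(2N_jQ_i)\le\epsilon_i$. This proves the claim.

**Claim 3.** Assertion 2 holds for large $L$.

Both methods satisfy (3.2). In particular, $\|\zeta_n-x^\dagger\|\le1$ and $\Theta_nr(x_n)^2\le1$. Put $n_0=k_0=0$, and let $n_i$ be the least $n$ with $\Theta_n\ge\beta_i^{-2}$. Since $\Theta_n\le3\Theta_{n-1}$ for $n\ge2$,
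$$r(x_{n_i})\le\beta_i,\qquad\Theta_{n_i}\le3\beta_i^{-2},\qquad\Theta_{n_{i-1}}\le3\epsilon_i^2\Theta_{n_i}.$$
Recall that $x_n=\zeta_n$ for the Landweber method and $x_n=\Theta_n^{-1}\sum t_k\zeta_k$ for FISTA. In both cases, $x_{n_i}$ lies within $C\epsilon_i^2$ of $\operatorname{conv}\{\zeta_k:n_{i-1}<k\le n_i\}$. By Claim 2, some $k_i\in(n_{i-1},n_i]$ satisfies $\langle\zeta_{k_i}-x^\dagger,\nu_i\rangle\ge-C\epsilon_i$.

We follow the energy $\mathcal E_n(x^\dagger+u_i)$, changing the comparison point at the times $k_i$. For $k_{i-1}\le n\le k_i$, (3.2) and (4.3) give
$$\mathcal E_n(x^\dagger+u_i)\le\mathcal E_{k_{i-1}}(x^\dagger+u_i)+3\epsilon_i^2.$$
By (4.1) and the choice of $k_i$,
$$\mathcal E_{k_i}(x^\dagger+u_{i+1})-\mathcal E_{k_i}(x^\dagger+u_i)=\|u_{i+1}-u_i\|^2-2\langle\zeta_{k_i}-x^\dagger-u_i,u_{i+1}-u_i\rangle\le C\epsilon_i^2.$$
Since $\sum\epsilon_i^2\le2/L$, (4.2) shows that all these energies are at most $C/L$. As $\|u_{i+1}-u_i\|\le C/L$, we obtain $\|\zeta_k-x^\dagger-u_i\|\le CL^{-1/2}$ for $n_{i-1}<k\le n_i$. The same bound then holds for $x_{n_i}$. Consequently, for large $L$ and every $i$,
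$$\|x_{n_i}-x^\dagger\|_{L^1}\ge4\|u_i\|^2-CL^{-1/2}\ge\tfrac1{64}.$$
On the other hand, $x_n\rightharpoonup x^\dagger$ by (3.4). So $\{x_n\}$ has no limit in $L^1$.

**Claim 4.** Assertion 3 holds.

Constants may now depend on $s$ and $L$. We have $\epsilon_i\beta_i\ge L_j^{-C}Q_i^{-s}$. By minimality, a frequency of level $j$ is at most $L_j^C$ times its predecessor.

There are $O(l^2)$ frequencies between $P_l$ and the last $Q_i$ of block $l$. Hence $\sigma(\xi)\ge|\xi|^{-s}\exp(-Cl^2\log(l+1))$ on $\Lambda_l$. At least $cl^3$ frequencies precede $P_l$ when $l\ge2$, so $\log|\xi|\ge c'l^3$ on $\Lambda_l$. The assertion follows. □

## 5. APPLICATION TO IMAGE RESTORATION PROBLEMS

Let $D\subset\mathbb R^2$ be a bounded image domain, and let $K=\{0\le x\le1\}$. Choose the first axis in the direction of motion. Motion blur with exposure profile $k$ is
$$(Ax)(\omega_1,\omega_2)=\int k(t)\,x(\omega_1-t,\omega_2)\,dt.$$
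We assume that the whole blurred image is observed.

**Corollary 5.2.** *Let $k$ be uniform on an interval, or let $0\ne k\in L^1(\mathbb R)$ be real with $|\hat k|$ nonincreasing in $|\xi|$. For every $x^\dagger\in K$ and $y=Ax^\dagger$, Algorithms 1–3 converge in norm to $x^\dagger$.*

*Proof.* The operator $A$ is injective because $D$ is bounded. In the second case, (C₂) is immediate.

For $k=\ell^{-1}1_{[0,\ell]}$, take $\sigma(\xi)=(1+\xi^2)^{-1/2}$. The upper bound in (C₂) follows from $|\hat k|\le C\sigma$. For the lower bound, let $e$ be the unit vector in the direction of motion, and use
$$\ell\sum_{j=0}^{N-1}(\partial_1Az)(\cdot-j\ell e)=z-z(\cdot-N\ell e).$$
For large $N$, there is a smooth compactly supported function of $\omega_1$ equal to $1$ on $D$ and to $0$ on $D+N\ell e$. Multiplication by it is bounded on $H^{-1}(\mathbb R)$. Hence $\|\sigma\hat z\|\le C\|Az\|$. Now apply Corollary 3.1. □

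The uniform profile is the continuous model of the blur used in [12]. Strong convergence for exact data also justifies early stopping for noisy data.

**Corollary 5.3.** *Assume* (C₁)–(C₃). *Let $\|y^\delta-y\|\le\delta$, and let $x_n^\delta$ be the projected Landweber iterates for $y^\delta$, with a fixed $x_0\in K$ and $0<\tau\|A\|^2\le1$. If $n(\delta)\to\infty$ and $\delta^2n(\delta)\to0$ as $\delta\to0$, then $x^\delta_{n(\delta)}\to x^\dagger$ in the sense of Theorem 3.1.*

*Proof.* Put $h_n=x_n^\delta-x_n$ and $v=y^\delta-y$. Then
$$\|h_{n+1}\|^2\le\|h_n\|^2-2\tau\langle Ah_n,Ah_n-v\rangle+\tau\|Ah_n-v\|^2\le\|h_n\|^2+\tau\delta^2.$$
Thus $\|h_n\|^2\le n\tau\delta^2$, and Corollary 3.1 applies. □

## 6. CONCLUSIONS

For an injective blur along one direction with a monotone transfer function, and exact data, box constraints on a bounded domain already give norm convergence of all methods satisfying (C₄). No viscosity term is needed, however severe the blur or irregular the image. Theorem 4.2 shows that neither smoothness and positivity of the kernel nor a power law up to a factor $|\xi|^{o(1)}$ can replace monotonicity.

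Two questions are not settled here. The first is whether the convergence in case (b) holds in $L^2$; our proof does not exclude concentration on sets of vanishing measure. The second is whether norm convergence holds for every image under isotropic Gaussian blur in two or more variables, where the Hardy space multipliers used here are not available.
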